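# FEW-SPIKES NEURONS ON A SPIKE BUDGET: SHARP SINGLE-NEURON APPROXIMATION RATES FOR SMOOTH ACTIVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A few-spikes (FS) neuron emulates an activation function by $T$ threshold-and-reset steps, and its energy cost is governed by the number of spikes. We determine, up to constant factors, how accurate one such neuron can be. For every non-affine $C^2$ target on a compact interval, the optimal error with at most $S$ spikes has order $T^{-2+2^{1-S}}$, uniformly in $T$ and $S$. An unmodified FS neuron therefore reaches the $T^{-2}$ guarantee of the recent piecewise (PWFS) neuron, and $\log_2\log_2T+O(1)$ spikes are necessary and sufficient for this. We then study the two mechanisms that PWFS adds, parameter switching and rescaling, allowing them at every spike. For analytic targets outside an explicit exceptional list and every fixed $S$, we find the optimal order of the error in terms of latency and memory, when each stored parameter set is used at most once per input. In this model, with unlimited spikes, an analytic target can be approximated exponentially fast in the memory size exactly when it is an affine, exponential, logarithmic or power function. This excludes GELU, SiLU and the sigmoid.

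## 1 INTRODUCTION

Converting a trained artificial neural network (ANN) into a spiking neural network (SNN) requires each activation function to be reproduced by a short binary spike train. The number of time steps determines the latency, the number of spikes largely determines the energy, and the neuron's parameters occupy memory. The basic theoretical question is which accuracy these three resources can buy.

The FS neuron of Stöckl & Maass (2021) approximates ReLU on a bounded range with error $O(2^{-T})$. For curved activations its parameters are fitted numerically, and about two spikes per neuron are observed on average. Anonymous (2027) argues that fixed FS parameters cannot follow a varying slope and proposes the piecewise few-spikes (PWFS) neuron. Its first spike selects one of $M$ subintervals and rescales the parameters of $K$ further steps. The error is $O(M^{-2}+2^{-K})$, which gives $O(T^{-2})$ with order $\log T$ spikes.

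This leaves open whether input-dependent parameters are needed, how many spikes a given accuracy requires, and whether repeated rescaling could restore exponential convergence. We answer these questions for a single neuron.

**Contributions.**

- For every non-affine $C^2$ target, we prove that the optimal FS error with $T$ steps and at most $S$ spikes has order $T^{-2+2^{1-S}}$. The neurons attaining it are explicit and need no training (Theorem 3.2).
- We introduce a model containing FS and PWFS, in which every spike may switch and rescale parameters. For non-exceptional analytic targets and each fixed spike budget, we prove matching bounds in terms of latency and memory (Theorems 4.3 and 4.4).
- We classify the analytic targets for which the error in this model can decay exponentially in the memory size (Theorem 4.5).

## 2 RELATED WORKS

**Few-spikes conversion.** The closest work is Anonymous (2027). Besides the PWFS guarantee, it gives a saturation result for FS neurons under restrictions that include the occurrence of all $2^T$ spike patterns. Theorem 3.2 shows that saturation does not extend to general FS neurons. Wang et al. (2026) give an FS error bound whose approximation terms scale as $1/T$. Chen et al. (2026) and Guo et al. (2026) route inputs to local sub-neurons through a gate. Dold & Petersen (2026) compare single-spike and multi-spike networks when the number of neurons may grow.

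**Tables and compression.** Sharing one slope table among neighbouring intervals is the idea of bipartite and multipartite table methods (Das Sarma & Matula, 1995; de Dinechin & Tisserand, 2005). Our two-spike neuron realizes a bipartite table with one membrane potential. Our resets act like pointers in a height-bounded Lempel–Ziv encoding (Bannai et al., 2024), with spikes in the role of height. The lower bounds use the principle behind string attractors (Kempa & Prezza, 2018), that every window has a copy across one of a few marked positions.

**Self-similarity.** Our exponentially convergent neurons adapt classical digit-by-digit algorithms for logarithms and exponentials (Muller, 2016). Konečný (2002) and Bandt & Kravchenko (2011) show that exact finite-state or self-affine descriptions admit very few smooth curves. We need a quantitative statement of this kind for approximate descriptions.

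## 3 THEORETICAL ANALYSIS OF FS NEURONS

Throughout, $f:[a,b]\to\mathbb R$ is the target, and $\|\cdot\|_p$ refers to the uniform probability measure on $[a,b]$. Spike counts and latencies are maxima over $[a,b]$ unless stated otherwise. We prove upper bounds for $p=\infty$ and lower bounds for $p=1$, so both hold for all $p\in[1,\infty]$.

**Definition 3.1** (FS neuron; Stöckl & Maass, 2021)**.** *Given real parameters $\theta_t,h_t,d_t$ for $t\in[T]$ and a bias $d_0$, set $v_1=x$ and*
$$s_t=\mathbf 1\{v_t\ge\theta_t\},\qquad v_{t+1}=v_t-h_ts_t,\qquad g(x)=d_0+\sum_{t=1}^Td_ts_t .$$
*The neuron emits $\sum_ts_t$ spikes on input $x$.*

**Theorem 3.2** (Optimal FS error)**.** *Let $f\in C^2[a,b]$ be non-affine. There is a constant $C$ such that for all $T,S\ge1$ and $p\in[1,\infty]$,*
$$C^{-1}\,T^{-2+2^{1-S}}\ \le\ \inf_g\|f-g\|_p\ \le\ C\,T^{-2+2^{1-S}},$$
*where $g$ ranges over FS neurons with $T$ steps and at most $S$ spikes. The upper bound is attained with decreasing thresholds and positive resets.*

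This is the case $m=2$ of Theorem 4.3 below. The factor $T^{2^{1-S}}$ is bounded exactly when $S\ge\log_2\log_2T-O(1)$, which identifies the spike count needed for the rate $T^{-2}$.

The case $S=2$ shows the mechanism. The first spike locates $x$ in one of about $T$ intervals. Its reset moves the remainder into one of $\sqrt T$ disjoint ranges of the potential, chosen according to the local slope. Each range has its own staircase of $\sqrt T$ thresholds, which produces the second spike. The slope error and the staircase error are both $O(T^{-3/2})$. Thus the potential itself records the slope, and the parameters need not depend on the input.

Shorter remainders need fewer slope classes, so each further spike can refine the input more than the previous refinement did. The lower bound shows that no choice of parameters does substantially better.

## 4 THE ADAPTIVE FEW-SPIKES NEURON MODEL

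A PWFS neuron lets one spike choose and rescale the subsequent parameters. We now give this ability to every spike.

**Definition 4.1** (Adaptive neuron)**.** *An adaptive neuron has $P$ **modes**. Mode $q\in[P]$ stores $\theta_q,h_q,d_q\in\mathbb R$, an input gain $\alpha_q>0$, an output gain $\beta_q\ne0$, and successors $q^0,q^1\in\{q+1,\dots,P+1\}$. The output is $g=d_0+G_1$, where $G_{P+1}=0$ and*
$$G_q(v)=\begin{cases}G_{q^0}(v),&v<\theta_q\quad\text{(no spike)},\\ d_q+\beta_q\,G_{q^1}(\alpha_qv-h_q),&v\ge\theta_q\quad\text{(spike)}.\end{cases}$$
*The **latency** is the number of modes visited. The neuron is **unswitched** if $q^0=q^1=q+1$ for all $q$. It has **type 2** if all gains equal 1, **type 3** if all input gains equal 1, and **type 4** in general.*

The type $m$ counts the quantities a spike may change: two offsets and $m-2$ scales. The number $P$ measures memory, and it equals the latency for unswitched neurons.

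FS neurons are the unswitched neurons of type 2. A PWFS neuron has type 4 with $M+K$ modes: its first spike maps the selected subinterval to $[0,1)$ and sets the output scale. It also has type 2 with $M(K+1)$ modes if the rescaled parameters are stored separately for each subinterval.

**Definition 4.2** (Targets)**.** *A target is **admissible** for type 2 if it is $C^2$, and for types 3 and 4 if it is real analytic near $[a,b]$. The **exceptional** targets are:*

- *for type 2, the affine functions;*
- *for type 3, also $Ae^{px}+B$;*
- *for type 4, also $A\log|x-x_0|+B$ and $A|x-x_0|^p+B$ with $x_0\notin[a,b]$, and $A(x-x_0)^p+B$ with $p\in\mathbb N$.*

GELU, SiLU, sigmoid, tanh and softplus are non-exceptional for every type and interval. Indeed, they are analytic on $\mathbb R$, non-affine and of at most linear growth, and no function in the list has such an extension.

Define
$$\rho_m(S)=\begin{cases}S,&S\le m-1,\\[2pt] m-\dfrac{m-1}{m^{S-m+1}+m-2},&S\ge m-1.\end{cases}$$
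In particular, $\rho_2(S)=2-2^{1-S}$. In the following theorems $m\in\{2,3,4\}$, the target $f$ is admissible for type $m$, and constants may depend on $f$ and $m$.

**Theorem 4.3** (Accuracy, memory and spikes)**.** *Let $f$ be non-exceptional and $P,S\ge1$.*

1. *Some unswitched type-$m$ neuron with at most $P$ modes and at most $S$ spikes satisfies $\|f-g\|_\infty\le CP^{-\rho_m(S)}$.*
2. *Every type-$m$ neuron with at most $P$ modes and at most $S$ spikes satisfies $\|f-g\|_1\ge C^{-1}P^{-\rho_m(S)}$.*

*The constants are independent of $S$, except in part 2 for $m=4$.*

Switching therefore does not improve the order at a given memory size. It can shorten the latency, and the next theorem says by how much. For $1\le T\le P$ and $\varepsilon>0$, define $n_j=n_j(\varepsilon)$ by
$$n_0=1,\qquad n_{j+1}=\min\big\{Tn_j,\ P\max(1,\varepsilon n_j^m)\big\}.\tag{1}$$
Informally, $n_j$ is the number of input cells that $j$ spikes can distinguish while the error stays of order $\varepsilon$. By induction, $n_j(\varepsilon)$ is nondecreasing in $j$ and $\varepsilon$, continuous in $\varepsilon$, and at most $T^j$. Hence the equation $\varepsilon\,n_S(\varepsilon)=1$ has a unique solution $\mathcal E_m(T,P,S)\ge T^{-S}$.

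**Theorem 4.4** (Including latency)**.** *Let $f$ be non-exceptional and fix $S\ge1$. For all $1\le T\le P$ and $p\in[1,\infty]$,*
$$C_S^{-1}\,\mathcal E_m(T,P,S)\le\inf_g\|f-g\|_p\le C_S\,\mathcal E_m(T,P,S),$$
*where $g$ ranges over type-$m$ neurons with latency at most $T$, at most $P$ modes and at most $S$ spikes.*

*If $f$ is analytic, the lower bound also holds for typical inputs. For each $\delta>0$, a type-$m$ neuron with latency at most $T$, at most $P$ modes and $\|f-g\|_1\le C_{S,\delta}^{-1}\mathcal E_m(T,P,S)$ emits more than $S$ spikes on all inputs outside a set of measure $\delta$.*

For example, (1) gives $\mathcal E_2(T,P,2)=\max\{T^{-2},\,1/(T\sqrt P)\}$. Our last result removes the spike budget.

**Theorem 4.5** (Exponential convergence)**.**

1. *If $f$ is exceptional, unswitched type-$m$ neurons with $P$ modes achieve $\|f-g\|_\infty\le Ce^{-P/C}$.*
2. *Otherwise, every type-$m$ neuron with $P$ modes satisfies $\|f-g\|_1\ge C^{-1}P^{-m}$ if $m\le3$, and $\|f-g\|_1\ge C^{-1}P^{-9}$ if $m=4$. The latter bound improves to $C_D^{-1}(P\log 2P)^{-4}$ if the product of the input gains applied so far always lies in $[P^{-D},P^D]$.*

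The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 5 COMPARISON OF CONVERSION SCHEMES

Table 1 lists the optimal exponents. For comparison, a PWFS neuron with at most $S$ spikes has $K\le S-1$. It then takes $O(2^ST)$ values, so its exponent is 1 for every fixed $S$.

| Neuron | $S=1$ | $S=2$ | $S=3$ | $S=4$ | $S=5$ | Limit |
|---|---|---|---|---|---|---|
| FS (type 2) | 1 | 3/2 | 7/4 | 15/8 | 31/16 | 2 |
| Output rescaling (type 3) | 1 | 2 | 5/2 | 14/5 | 41/14 | 3 |
| Input and output rescaling (type 4) | 1 | 2 | 3 | 7/2 | 23/6 | 4 |

Table 1: The exponent $\rho$ of the optimal error $T^{-\rho}$ for unswitched neurons on admissible, non-exceptional targets.

The rescaling introduced with PWFS is thus more powerful than its original guarantee shows. Applied at every spike, it gives $T^{-3}$ with three spikes. With unlimited spikes it gives exponential convergence for $e^x$, $x^2$, $1/x$ and $1/\sqrt x$ on intervals avoiding their singularities. These are the scalar nonlinearities of softmax and layer normalization. For GELU and SiLU, no neuron of Definition 4.1 converges faster than polynomially in its memory.

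## 6 CONCLUSION

For non-affine $C^2$ targets, we determined the order of the optimal FS error at every latency and spike budget. For non-exceptional analytic targets and fixed spike budgets, we did the same for neurons that switch and rescale their parameters. Switching reduces the latency needed to use a given memory, whereas rescaling changes the order of approximation.

**Limitations and Future Work.** The results concern one neuron with real-valued inputs and exact arithmetic, using each mode at most once per input. We have not optimized constants or run experiments, so the rates do not rank methods at small $T$. For type 4 with unlimited spikes and unrestricted gains, we only place the optimal exponent between 4 and 9.

## REFERENCES

Anonymous. Piecewise few-spikes neurons: Nonlinear function approximation for provable and efficient ANN-to-SNN conversion. Under review at ICLR, 2027.

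C. Bandt and A. Kravchenko. Differentiability of fractal curves. *Nonlinearity*, 24, 2011.

H. Bannai, M. Funakoshi, D. Hendrian, M. Matsuda, and S. J. Puglisi. Height-bounded Lempel-Ziv encodings. arXiv:2403.08209, 2024.

L. Chen, X. Song, and Y. Sun. LAS: Loss-less ANN-SNN conversion for fully spike-driven large language models. In *AAAI*, 2026.

D. Das Sarma and D. W. Matula. Faithful bipartite ROM reciprocal tables. In *IEEE Symposium on Computer Arithmetic*, 1995.

F. de Dinechin and A. Tisserand. Multipartite table methods. *IEEE Transactions on Computers*, 54(3), 2005.

D. Dold and P. C. Petersen. Equivalence of approximation by networks of single- and multi-spike neurons. arXiv:2603.13478, 2026.

S. Guo, C. Zhou, J. Wang, Q. Meng, and Z. Ma. No one-size-fits-all: Context-shaped neuronal differentiation for fully spike-driven LLM conversion. arXiv:2612.16361, 2026.

D. Kempa and N. Prezza. At the roots of dictionary compression: String attractors. In *STOC*, 2018.

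M. Konečný. Real functions computable by finite automata using affine representations. *Theoretical Computer Science*, 284, 2002.

J.-M. Muller. *Elementary Functions: Algorithms and Implementation*. Birkhäuser, third edition, 2016.

C. Stöckl and W. Maass. Optimized spiking neurons can classify images with high accuracy through temporal coding with two spikes. *Nature Machine Intelligence*, 3(3), 2021.

J. Wang, X. Deng, W. Wei, et al. Training-free ANN-to-SNN conversion for high-performance spiking transformers. In *AAAI*, 2026.

## A DETAILS OF THE CONSTRUCTION

In both appendices, $C$ may change from line to line. For $S\ge m-1$ we write
$$r=S-m+1,\qquad R=1+\frac{m^r-1}{m-1}.$$
Then $\rho_m(S)=m-1/R$ and $m^r/(m-1)\le R\le m^r$.

### A.1 Matching two windows

Call $F\in C^m[0,1]$ **$L$-tame** if $|F^{(k)}|\le L$ for $1\le k\le m$ and, for $1\le k\le m-2$, the derivative $F^{(k)}$ has no zero and satisfies $|F^{(k+1)}|\le L|F^{(k)}|$.

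**Lemma A.1.** *There is $\Lambda\ge\max(1,L)$, depending only on $L$, with the following property. If $F$ is $L$-tame and $0\le c\le z\le1$, there are gains $\alpha,\beta\in[1/\Lambda,\Lambda]$ permitted in type $m$ such that, for $0\le u\le\min(1/\Lambda,1-z)$, we have $c+\alpha u\le z+u$ and*
$$\big|F(z+u)-F(z)-\beta\,(F(c+\alpha u)-F(c))\big|\le\Lambda(z-c)u^{m-1}.$$

*Proof.* Determine the $m-2$ free gains by $\beta\alpha^k=F^{(k)}(z)/F^{(k)}(c)$ for $1\le k\le m-2$. Since $\log|F^{(k)}|$ is $L$-Lipschitz, $|\log\alpha|$ and $|\log\beta|$ are at most $3L(z-c)$. For large $\Lambda$ we get $\alpha\le1+\Lambda(z-c)$, and hence $c+\alpha u\le z+u$.

The expression to be bounded vanishes at $u=0$ together with its first $m-2$ derivatives. Its next derivative is
$$F^{(m-1)}(z+u)-\beta\alpha^{m-1}F^{(m-1)}(c+\alpha u)=O_L(z-c).$$
Taylor's theorem gives the claim after enlarging $\Lambda$. □

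### A.2 The neuron

**Lemma A.2.** *Let $F$ be $L$-tame, and choose any reals $1=n_0\le\dots\le n_S$ and $\eta_1,\dots,\eta_{S-1}>0$. Put*
$$b_j=\lceil\Lambda n_{j+1}/n_j\rceil,\qquad W_0=1,\qquad W_j=\min\{b_0\cdots b_{j-1},\,1+1/\eta_j\}.$$
*There is a type-$m$ neuron with $S$ spikes, latency at most $\sum_{j<S}b_j$, at most $\sum_{j<S}W_jb_j$ modes, and uniform error at most*
$$\sum_{j=1}^{S-1}\Lambda^j\eta_jn_j^{1-m}+\frac{\Lambda^{S-1}}{n_S}.\tag{2}$$
*It can be made unswitched without changing its output, spike count or number of modes.*

*Proof.* **Step 1: Templates.** A template of level $j$ with base $c$ is a copy of $[c,c+1/n_j]\cap[0,1]$. Given a position $w$ in it, its task is to approximate $F(w)-F(c)$. There is one template of level 0, with base 0, and we set $d_0=F(0)$.

Divide $[c,c+1/n_j]$ into $b_j$ equal blocks and discard those that miss $[0,1]$. Each block gets one mode. If $w=z+u$ lies in the block with left end $z$, this mode fires with weight $F(z)-F(c)$. At level $S-1$ the neuron then halts. Otherwise, let $c'$ be $z$ rounded down to a multiple of $\eta_{j+1}$, and take the gains of Lemma A.1 for $(c',z)$. The spike sends $w$ to position $c'+\alpha u$ in the level-$(j+1)$ template with base $c'$, with output gain $\beta$.

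This position lies in that template, because $u\le1/(\Lambda n_{j+1})$ and $c'+\alpha u\le w\le1$. We keep only templates that some block points to. There are at most $W_j$ of them at level $j$.

**Step 2: Error.** Let $e_j$ be the largest error of a level-$j$ template. Then $e_{S-1}\le1/n_S$, and Lemma A.1 gives
$$e_j\le\Lambda\eta_{j+1}n_{j+1}^{1-m}+\Lambda e_{j+1}.$$
This proves (2).

**Step 3: One potential.** Translate the templates to disjoint ranges on the potential axis, leaving level 0 in place and putting each level below the previous one. The threshold of a block is its translated left end. Every transition in Step 1 now has the form $v\mapsto\alpha v-h$. Let the last spike send the potential below all thresholds.

Number the modes by decreasing threshold and set $q^0=q+1$. Let $q^1$ be the top block of the destination template, or the halting mode. The first mode to fire is always the block containing the potential, and at most $b_j$ modes are visited at level $j$. All modes skipped by a jump have thresholds above the new potential. Setting $q^1=q+1$ therefore changes only the latency. For $m=2$ all resets are positive, since every spike lowers the potential. □

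### A.3 Choice of parameters

We first prove the upper bounds for tame functions, with latency and memory enlarged by constant factors.

**For Theorem 4.4.** Let $\varepsilon=\mathcal E_m(T,P,S)$, take $n_j$ from (1), and put $\eta_j=\varepsilon n_j^{m-1}$. Then (2) is at most $C_S\varepsilon$, and $b_j\le2\Lambda n_{j+1}/n_j\le2\Lambda T$.

If $j=0$ or $\varepsilon n_j^m\le1$, then $n_{j+1}\le P$, so $W_jb_j\le b_0\cdots b_j\le(2\Lambda)^{j+1}P$. Otherwise $n_{j+1}\le P\varepsilon n_j^m$, so
$$W_jb_j\le b_j+b_j/\eta_j\le2\Lambda(T+P).$$
Thus the latency is at most $C_ST$ and there are at most $C_SP$ modes.

**For Theorem 4.3.** If $S\le m-1$, then (1) with $T=P$ and $\varepsilon=P^{-S}$ gives $n_j=P^j$. Hence $\mathcal E_m(P,P,S)=P^{-S}$, and the preceding choice suffices.

Now let $S\ge m$. Put $\Gamma=P^{1/R}$, $\varepsilon=\Gamma P^{-m}=P^{-\rho_m(S)}$ and $Q=4\Lambda$. We may assume $r\le1+\log_2P$: once $r\ge\log_2P$ we have $\Gamma\le2$, so further spikes change $\varepsilon$ by at most a factor 2. Choose $n_1=P$ and
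$$\begin{aligned}n_{j+1}&=Q\,\Gamma^{m^{j-1}}n_j,&\eta_j&=2^j\,\Gamma^{m^{j-1}}/P&&(1\le j\le r),\\ n_{j+1}&=Pn_j,&\eta_j&=1&&(r<j<S).\end{aligned}$$
For $1\le j\le r+1$ we have $n_j=Q^{j-1}P\,\Gamma^{(m^{j-1}-1)/(m-1)}$. It follows that
$$\varepsilon n_j^{m-1}\ge Q^{j-1}\Gamma^{m^{j-1}}/P\quad(1\le j\le r+1),\qquad n_S=Q^r/\varepsilon .$$
For $j\le r$, the $j$-th term of (2) is therefore at most $Q2^{-j}\varepsilon$. Since $\Gamma^{m^r}\ge P$, each of the remaining $m-1$ terms is at most $\Lambda^{S}Q^{-r}\varepsilon\le\Lambda^m\varepsilon$.

Level 0 and the $m-2$ levels beyond $r$ use $O(P)$ modes each. For $1\le j\le r$, the bound $m^{r-1}/R\le3/4$ gives
$$W_jb_j\le2\Lambda Q\big(\Gamma^{m^{j-1}}+2^{-j}P\big)\le2\Lambda Q\big(P^{3/4}+2^{-j}P\big).$$
In total, the error is $O(\varepsilon)$ and there are $O(P)$ modes, uniformly in $S$.

### A.4 Critical points, inflection points and constant factors

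Write $\mathcal R(T,P)$ for the desired rate, either $\mathcal E_m(T,P,S)$ or $P^{-\rho_m(S)}$ with $T=P$. Put $D=mS$ in the first case and $D=m$ in the second. Then $\mathcal R(T,P)\ge T^{-D}$, and
$$\mathcal R(T',P')\le t^D\,\mathcal R(T,P)\qquad\text{if } t\ge1,\ T'\ge T/t,\ P'\ge P/t.\tag{3}$$
In the second case this is immediate. In the first, run (1) with $(T',P',t^{mS}\varepsilon)$. Induction gives $n_j'\ge t^{-j}n_j$ for $j\le S$, which implies (3).

For $m=2$, every $C^2$ target is tame after rescaling. For $m\ge3$, let $Z$ be the finite set consisting of $a$, $b$ and the zeros of $f'f''$ in $[a,b]$. Subdivide $[a,b]\setminus Z$ dyadically towards $Z$, into intervals $I_1,I_2,\dots$ with lengths $\lambda_i\le\min(1,\operatorname{dist}(I_i,Z))$ that decay geometrically in $i$. With $\varepsilon=\mathcal R(T,P)$, the first $O(\log 2T)$ of them leave uncovered at most $|Z|$ intervals, each of length $O(\varepsilon)$.

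Analyticity gives $|f^{(k+1)}/f^{(k)}|\le C/\operatorname{dist}(\cdot,Z)$ for $k=1,2$. Hence the functions
$$F_i(w)=\lambda_i^{-1}f(\inf I_i+\lambda_iw)$$
are tame with a common $L$. Apply Section A.3 to $F_i$ with budgets $\lceil\lambda_i^{1/D}T\rceil$ and $\lceil\lambda_i^{1/D}P\rceil$, and scale inputs and outputs back by $\lambda_i$. By (3), the error on $I_i$ is $O(\varepsilon)$. The budgets sum to $O(T)$ and $O(P)$.

To merge these neurons, keep each level-0 template at $I_i$ and add its bias to its block weights. Give each uncovered interval one halting block that outputs a value of $f$ there. Place all other templates below $a$ and order the modes as in Lemma A.2. Latencies and mode counts at most add.

We now have error $O(\mathcal R(T,P))$ with latency $C_1T$ and $C_1P$ modes, for some $C_1\ge1$. Starting from $\lfloor T/C_1\rfloor$ and $\lfloor P/C_1\rfloor$ and using (3) removes this factor. If $T<C_1$, a constant output suffices. This proves the upper bounds in Theorems 3.2, 4.3 and 4.4. □

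### A.5 Exceptional targets

We prove Theorem 4.5(1). For affine and exponential targets let $\psi(x)=x$. For the others, first suppose $x_0\notin[a,b]$ and let $\psi(x)=\pm\log|x-x_0|$, with the sign that makes $\psi$ increasing. In all cases $f\circ\psi^{-1}$ is affine or of the form $Ae^{py}+B$. Therefore $\varphi_\tau(x)=\psi^{-1}(\psi(x)-\tau)$ is an increasing affine map, and
$$f=d_\tau+\beta_\tau\,f\circ\varphi_\tau$$
for suitable constants, with gains permitted by the type.

Let $\tau_t=2^{-t}(\psi(b)-\psi(a))$. At step $t\in[n]$, use the threshold $\psi^{-1}(\psi(a)+\tau_t)$, the reset map $\varphi_{\tau_t}$, the weight $d_{\tau_t}$ and the output gain $\beta_{\tau_t}$. A final mode with threshold $a$ outputs $f(a)$. By the displayed identity, $g(x)=f(\tilde x)$, where $\psi(\tilde x)=\psi(a)+\sum_ts_t\tau_t$. The spikes perform binary expansion in the coordinate $\psi$, so $0\le\psi(x)-\psi(\tilde x)\le\tau_n$. The error is $O(\tau_n)$.

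If $x_0\in[a,b]$, use one constant block on $[x_0-2^{-n},x_0+2^{-n})$ and the above construction on each side. Process the parts from right to left, ending each with a reset below all later thresholds. Here $\tau_n=O(n2^{-n})$ and $|(\psi^{-1})'|\le b-a$, so $2n+3$ modes give error $O(n2^{-n})$. □

## B THEORETICAL LIMITS OF ADAPTIVE NEURONS

In this appendix $f$ is admissible and non-exceptional.

### B.1 Distant windows do not match

Define
$$\kappa=f'\quad(m=2),\qquad\kappa=f''/f'\quad(m=3),\qquad\kappa=f'f'''/(f'')^2\quad(m=4).$$
The function $\kappa$ is not constant. For $m\le3$ this follows by integration. For $m=4$, use $(f'/f'')'=1-\kappa$. If $\kappa$ were constant, $f'$ would locally be a multiple of $e^{px}$ or $|x-x_0|^{p-1}$, and analytic continuation would make $f$ exceptional.

Hence there are interior points at which $f',\dots,f^{(m-1)}$ and $\kappa'$ are all nonzero. For analytic $f$, all but finitely many points qualify. Let $J=[a',b')$, with $|J|\le1$, be a sufficiently short interval around such a point.

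**Lemma B.1.** *Let $\sigma\in\{\pm1\}$, $\ell>0$ and $c,c',c+\sigma\ell,c'+\sigma\ell\in\bar J$. Let $\lambda\in[\frac12,1]$ and $\max(|\mu|,|\mu'|)=1$, where $\lambda=1$ if $m\le3$, and $\mu=\mu'$ if $m=2$. For any constant $B$, the function*
$$\phi(u)=\mu f(c+\sigma u)-\mu'f(c'+\sigma\lambda u)-B$$
*satisfies*
$$|c-c'|\,\ell^{m-1}\le\frac C\ell\int_0^\ell|\phi|.$$

*Proof.* A function with $|\phi'|\ge\gamma$ on an interval of length $\ell$ has mean modulus at least $\gamma\ell/4$. For $m=2$, apply this with $\gamma=|c-c'|\min_{\bar J}|f''|$.

For $m\ge3$, put $y_k=\mu f^{(k)}(c)$ and $y_k'=\mu'\lambda^kf^{(k)}(c')$ for $1\le k<m$. Let
$$\eta=\max_k|y_k-y_k'|=\max_{1\le k<m}|\phi^{(k)}(0)|,\qquad\Delta=|c-c'|+|1-\lambda|+|\mu-\mu'|.$$
We claim that $\Delta\le C\eta$. Since $\Delta\le4$, we may assume that $\eta$ is small. One of the vectors $y,y'$ has all entries bounded away from zero, so both do. The values $\kappa(c)$ and $\kappa(c')$ are obtained from $y$ and $y'$ by the same formula, namely $y_2/y_1$ or $y_1y_3/y_2^2$. Thus $|\kappa(c)-\kappa(c')|\le C\eta$, and so $|c-c'|\le C\eta$. It follows that $|\mu-\mu'\lambda^k|\le C\eta$ for $k=1,2$. Subtraction gives $|1-\lambda|\le C\eta$, and then $|\mu-\mu'|\le C\eta$. This proves the claim.

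Next, $|\phi^{(m)}|\le C\Delta$ on $[0,\ell]$. Taylor's theorem and the equivalence of norms on polynomials of degree below $m$ give
$$\Delta\ell^{m-1}\le C\max_{1\le k<m}|\phi^{(k)}(0)|\,\ell^k\le\frac C\ell\int_0^\ell|\phi|+C\Delta\ell^m.$$
The constants remain valid when $J$ shrinks, and $\ell\le|J|$. For short $J$, the last term is absorbed by the left side. □

### B.2 Counting cuts

Fix a type-$m$ neuron with latency at most $T$, at most $P$ modes, and $\int_J|g-f|\le\varepsilon$. Fix $0<\delta\le|J|/10$. Constants may now depend on $J$ and $\delta$, but not on the neuron or on $S$.

Let $X$ be the set of $x\in J$ such that
$$\int_{U\cap J}|g-f|\le\frac\varepsilon\delta\,|U|\quad\text{for every compact interval }U\ni x.$$
The one-dimensional Hardy–Littlewood maximal inequality gives $|J\setminus X|\le2\delta$.

A **piece** is the nonempty set of inputs in $J$ whose spike train begins with a given binary word, labelled by that word. By induction, it is an interval $[y,z)$ whose inputs are all in one mode $q$, with potential $\alpha x+\gamma$, and
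$$g(x)=B+\beta\,G_q(\alpha x+\gamma).\tag{4}$$
Here $\alpha>0$ and $\beta\ne0$ are the accumulated gains.

The piece is **cut** at $c\in(y,z)$ if $\alpha c+\gamma=\theta_q$. Its left part $[y,c)$ then stays silent and its right part $[c,z)$ fires. The cut is **$\ell$-regular** on a given side if the part on that side has length at least $\ell$ and $[c-\ell,c+\ell]$ meets $X$.

**Lemma B.2.** *There is $C_0\ge1$ with the following properties.*

1. *If $g$ is constant on a subinterval of $J$ that meets $X$, that subinterval has length at most $C_0\varepsilon$.*
2. *Fix a mode, a side and a range $[\alpha_*,2\alpha_*]$. At most $1+C_0\varepsilon\ell^{-m}$ cuts in that mode are $\ell$-regular on that side and have accumulated input gain in that range.*

*Proof.* Part 1 holds because $|f'|$ is bounded below on $J$. On an interval of length $\ell$, the mean distance from $f$ to any constant is at least $\ell/C$.

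For part 2, take two such cuts with data $(c,\alpha,\beta)$ and $(c',\alpha',\beta')$, ordered so that $\lambda=\alpha/\alpha'\in[\frac12,1]$. Let $\sigma=\pm1$ denote the side. For $0<u<\ell$, the inputs $c+\sigma u$ and $c'+\sigma\lambda u$ reach the same mode with the same potential $\theta_q+\sigma\alpha u$. By (4),
$$\beta'g(c+\sigma u)-\beta\,g(c'+\sigma\lambda u)$$
is constant in $u$. Divide by $\max(|\beta|,|\beta'|)$ and replace $g$ by $f$. By regularity, this changes the expression by at most $6\varepsilon/\delta$ in mean modulus. Lemma B.1 gives $|c-c'|\le C_0\varepsilon\ell^{1-m}$.

Modes increase along a run, so of two distinct words leading to the same mode, neither is a prefix of the other. Their pieces are therefore disjoint. Each contains an interval of length $\ell$ on side $\sigma$ of its cut, so $|c-c'|\ge\ell$. These two bounds prove part 2. □

### B.3 The resolution gained by one spike

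A **level-$j$ cell** is a piece whose word ends with its $j$-th spike. The level-0 cell is $J$. Cells of the same level are disjoint. Let $Y_j(\ell)$ be the set of $x\in X$ that lie in a level-$j$ cell at distance at least $\ell$ from its left end.

**Lemma B.3.** *Let $\ell>C_0\varepsilon$ and $0<\ell'\le\ell$. Every point of $Y_j(\ell)$ lies in a level-$(j+1)$ cell. Those for which this cell is shorter than $\ell'$ have measure at most $\ell'N(\ell)$, where*
$$N(\ell)=\min\Big\{\frac T\ell,\ \frac1\ell+2P\big(1+C_0\varepsilon\ell^{-m}\big)\Big\}.$$

*Proof.* At most $1/\ell$ level-$j$ cells meet $Y_j(\ell)$. Take one, $[y,c_0)$, and follow its inputs for as long as they stay silent. It is cut successively at $c_1>\dots>c_n$, where $0\le n\le T$. The **children** $[c_{i+1},c_i)$, $0\le i<n$, are level-$(j+1)$ cells.

The remainder $[y,c_n)$ either fires as a whole or never fires again. If it meets $Y_j(\ell)$, it has length at least $\ell$. By Lemma B.2(1) it must then fire, and it forms a level-$(j+1)$ cell of length at least $\ell'$. So it remains to bound the total length of the children that meet $Y_j(\ell)$ and are shorter than $\ell'$.

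There are at most $T/\ell$ children in all, which gives the first bound. For the second, the children with $i=0$ contribute at most $\ell'/\ell$. Consider one with $i\ge1$. The cut at $c_i$ is $\ell$-regular on the left. Let $q$ be its mode and $\alpha$ its accumulated input gain.

After this cut, the silent potentials form an interval with right end $\theta_q$. The next cut therefore occurs in the first mode $q'$ of the chain $q^0,(q^0)^0,\dots$ with $\theta_{q'}<\theta_q$. This mode depends only on $q$, and
$$\alpha\,(c_i-c_{i+1})=\theta_q-\theta_{q'}.$$
Thus $q$ and the length of the child determine $\alpha$. For given $q$ and $k\ge0$, the children with length in $[2^{-k-1}\ell',2^{-k}\ell')$ have gains within a factor 2 of each other. By Lemma B.2(2), there are at most $1+C_0\varepsilon\ell^{-m}$ of them. Summing their lengths over $q$ and $k$ gives the second bound. □

**Proposition B.4.** *There is a constant $A$, independent of $S$, such that if $\varepsilon\,n_S(\varepsilon)\le A^{-m^S}$, then all inputs in $J$ outside a set of measure $7\delta$ emit more than $S$ spikes.*

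*Proof.* Put $\delta_j=2^{-j}\delta$, $\ell_0=\delta$ and $\ell_{j+1}=\delta_j^2/N(\ell_j)$. Since $N(\ell)\ge1/\ell$, the lengths $\ell_j$ decrease.

**Step 1: Comparison with (1).** Suppose $1/\ell_j\le A_jn_j$ with $A_j\ge1$, as holds for $A_0=1/\delta$. Using $n_j\le n_{j+1}\le P\max(1,\varepsilon n_j^m)$, we obtain
$$N(\ell_j)\le\min\big\{A_jTn_j,\ CA_j^mP\max(1,\varepsilon n_j^m)\big\}\le CA_j^mn_{j+1}.$$
So we may take $A_{j+1}=C\delta^{-2}4^jA_j^m$. The increments of $m^{-j}\log A_j$ are $O((j+1)m^{-j})$, which is summable. Hence $A_j\le A_*^{m^j}$ for a constant $A_*$. With $A=2C_0A_*$, the hypothesis gives $\ell_j\ge\ell_S>C_0\varepsilon$ for all $j\le S$.

**Step 2: Iteration.** Apply Lemma B.3 with $\ell=\ell_j$ and $\ell'=\delta_j/N(\ell_j)$. Outside measure $\delta_j$, the points of $Y_j(\ell_j)$ lie in level-$(j+1)$ cells of length at least $\ell'$. The initial segments of length $\ell_{j+1}=\delta_j\ell'$ of these cells have total measure at most $\delta_j$. Thus
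$$|Y_j(\ell_j)\setminus Y_{j+1}(\ell_{j+1})|\le2\delta_j .$$
Since $|J\setminus Y_0(\ell_0)|\le3\delta$, we get $|J\setminus Y_S(\ell_S)|\le7\delta$. By Lemma B.3, every point of $Y_S(\ell_S)$ emits at least $S+1$ spikes. □

### B.4 Unlimited spikes

*Proof of Theorem 4.5(2).* Take $\delta=|J|/10$ and $\varepsilon=\int_J|g-f|$. This is positive because $g$ is a step function, and we may assume it is small. Put $\ell=\varepsilon^{1/m}$, so that $C_0\varepsilon<\ell<|J|/10$.

Let $x\in X$ with $[x-\ell,x+\ell]\subset J$. By Lemma B.2(1), $g$ is not constant on this window. The last piece containing the window is therefore cut within distance $\ell$ of $x$, and this cut is $\ell$-regular on at least one side. Such points $x$ have measure at least $|J|/2$, so there are at least $|J|/(4\ell)$ regular cuts.

Suppose that, for each mode and side, the input gains of the regular cuts can be covered by $V$ ranges $[\alpha_*,2\alpha_*]$. Lemma B.2(2) bounds the number of regular cuts by $2PV(1+C_0)$. Hence
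$$\varepsilon^{1/m}\ge\frac1{CPV}.\tag{5}$$
For $m\le3$ we have $V=1$. For gains in $[P^{-D},P^D]$ we have $V=O_D(\log2P)$.

For unrestricted gains, consider a left-regular cut at $c$ of a piece $[y,z)$ in mode $q$. Either $y=a'$, or $y$ is an earlier cut point, made in some mode $q'<q$. In the latter case, the input $y$ has potential $\theta_{q'}$ in mode $q'$, which determines its subsequent run. Its potential in mode $q$, namely $\theta_q-\alpha(c-y)$, therefore takes at most $P$ values for given $q$. Since $\ell\le c-y\le1$, we can cover the gains by $V\le P(1+\log_2(1/\ell))$ ranges.

The same count holds for right-regular cuts, using inputs that tend to $z$ from the left. Indeed, all potentials sufficiently close to $\theta_{q'}$ from below follow the same run. Now (5) gives $\ell\log(1/\ell)\ge C^{-1}P^{-2}$, and so $\varepsilon=\ell^4\ge C^{-1}P^{-9}$. □

### B.5 The remaining lower bounds

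*Theorem 4.4.* Take $\delta=|J|/10$ and $\varepsilon=A^{-m^S}\mathcal E_m(T,P,S)$. By monotonicity, $\varepsilon n_S(\varepsilon)\le A^{-m^S}$. By Proposition B.4, any neuron with $\int_J|g-f|\le\varepsilon$ emits more than $S$ spikes on a set of positive measure. This is the lower bound.

If $f$ is analytic, finitely many intervals $J$ as in Section B.1 cover $[a,b]$ up to arbitrarily small measure. Applying the same argument on each, with a sufficiently small $\delta$, proves the statement about typical inputs. □

*Theorem 4.3(2).* The latency never exceeds $P$, so take $T=P$. For $S\le m-1$, use Theorem 4.4 and $\mathcal E_m(P,P,S)\ge P^{-S}$.

Now let $S\ge m$, and suppose $\Gamma=P^m\varepsilon\ge1$. By (1), $n_1=P$ and $n_{j+1}/P\le\Gamma\,(n_j/P)^m$ for $j\ge1$. Hence $n_{r+1}\le P\,\Gamma^{R-1}$. Each of the remaining $m-2$ steps multiplies $n_j$ by at most $P$, so
$$\varepsilon\,n_S(\varepsilon)\le\frac{(P^m\varepsilon)^R}{P}\qquad\text{whenever }\varepsilon\ge P^{-m}.\tag{6}$$
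At $\varepsilon=P^{-\rho_m(S)}$ the right side equals 1. Thus $\mathcal E_m(P,P,S)\ge P^{-\rho_m(S)}$, and Theorem 4.4 gives the bound for each fixed $S$.

For $m\le3$ we make the constant uniform. Put $\varepsilon=\max\{\int_J|g-f|,\,P^{-m}\}$. Theorem 4.5(2) gives $\varepsilon\le C\|f-g\|_1$. Since the neuron emits at most $S$ spikes, Proposition B.4 and (6) give $(P^m\varepsilon)^R>PA^{-m^S}$, that is,
$$\varepsilon>A^{-m^S/R}\,P^{-\rho_m(S)}.$$
Finally, $m^S/R\le(m-1)m^{m-1}$, independently of $S$. This proves Theorem 4.3, and with it Theorem 3.2. □
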